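# Deterministic Time-Reversal of Nonlinear Diffusion Models in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models in function spaces rest on two premises: the forward equation forgets the data, and its time-reversal is a diffusion driven by a score operator. The framework of Hilbert Diffusion Models (HDM) allows nonlinear evolution operators. We prove that, in the absence of parabolic smoothing, a pointwise nonlinearity destroys both premises. Consider $d\mathbf X_t=f(t,\mathbf X_t)dt+g(t)d\mathbf W_t$ with smooth data and translation-invariant noise that is Hölder continuous but not $C^\infty$ in space. Under a condition on $f$ satisfied by every non-affine Lipschitz analytic function, the single function $\mathbf X_T$ almost surely determines the data, the whole trajectory and the whole noise. The time-reversal is therefore deterministic, the score exists in no direction, and the forward process conserves total variation and relative entropy. Among analytic scalar diffusions, the only exceptions are pointwise transforms of Gaussian models. The proof shows that iterated quadratic variations of $\mathbf X_T$ reveal a spectral measure of its Malliavin Hessian, and then recovers the past through the inverse spectral theory of indefinite strings.

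## 1 Introduction

Score-based generative models [23] corrupt data with a forward stochastic differential equation (SDE) and create new data by solving its time-reversal. In Euclidean space the reversal is again a diffusion under mild conditions [1, 13], and this freedom has been used to design nonlinear forward processes [3, 22]. Models for functional data [11, 16, 21] carry out the construction in a Hilbert space, so that it does not depend on the resolution.

Lim et al. [16] formulate it for general evolution operators $(\mathbf B_t,\mathbf G_t)$:

$$d\mathbf X_t=\mathbf B_t(\mathbf X_t)dt+\mathbf G_td\mathbf W_t,\qquad d\widehat{\mathbf X}_t=[-\mathbf B_{T-t}(\widehat{\mathbf X}_t)+\mathbf S(T-t,\widehat{\mathbf X}_t)]dt+\mathbf G_{T-t}d\widehat{\mathbf W}_t.\tag{1}$$

Their main theorem identifies the reverse coefficients, presupposing that the score operator $\mathbf S$ exists and that $\widehat{\mathbf X}_t=\mathbf X_{T-t}$ is a diffusion. Their two models, HDM-SDE and HDM-SPDE, are linear, and they propose exploring other evolution operators. We ask what happens for the direct nonlinear version of HDM-SDE, for example

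$$d\mathbf X_t(x)=\big(-\tfrac12\mathbf X_t(x)+\varepsilon\tanh\mathbf X_t(x)\big)dt+d\mathbf W_t(x),\tag{2}$$

with Matérn noise and smooth data. For $\varepsilon=0$ this is the variance-preserving model, which forgets the data exponentially fast. For every $\varepsilon\neq0$ and every $T$, we show that $\mathbf X_T$ determines $(\mathbf X_t,\mathbf W_t)_{0\le t\le T}$ exactly.

**Contributions** The unknown is a function of $(t,x)$, whereas the observation is a function of $x$ alone. Moreover, on any finite set of pixels (2) is an elliptic diffusion, whose past is random given its present. The reconstruction must therefore extract infinitely many quantities at each point from arbitrarily fine scales.

- We prove that an arbitrarily small patch of $\mathbf X_T$ determines the entire history on that patch (Theorem 2.1). The decoder does not depend on the data distribution.
- We obtain a dichotomy for analytic scalar diffusions, including multiplicative noise: the model is either a pointwise transform of a Gaussian one, or it has a deterministic time-reversal (Corollary 2.2). We also treat Gaussian and stationary initial laws (Proposition 2.3).
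- We deduce that the score operator does not exist and that no choice of coefficients makes the reverse equation in (1) true. As the resolution grows, the exact scores blow up and the exact sampler returns the very image that was noised (Section 3).

## 2 Reconstruction of the Past in Nonlinear Stochastic Evolution Equations

We first describe the noise, the drift and the data. We then state the reconstruction theorem and two applications.

### 2.1 Preliminaries: Pointwise Evolution Equations in Hilbert Spaces

**Wiener Process and Cameron-Martin Space** Let $\mathcal O\subset\mathbb R^d$ be bounded and open, and let $\mathcal H=L^2(\mathcal O)$. Let $\nu$ be a symmetric probability measure on $\mathbb R^d$, and let $\mathbf W$ be the $\Lambda$-Wiener process with

$$\mathbb E[\mathbf W_t(x)\mathbf W_s(y)]=\min\{t,s\}\int e^{i\xi\cdot(x-y)}\nu(d\xi).$$

Our only assumption on the noise is that its regularity is positive and finite:

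$$0<r<\infty,\qquad r:=\sup\Big\{b\ge0:\int|\xi|^{2b}\nu(d\xi)<\infty\Big\}.\tag{3}$$

We use the jointly continuous version of $\mathbf W$. The Cameron-Martin space $\mathcal H_\lambda$ consists of the real functions $\varphi(x)=\int e^{i\xi\cdot x}\hat\varphi(\xi)\nu(d\xi)$ on $\overline{\mathcal O}$, normed by the smallest possible $\|\hat\varphi\|_{L^2(\nu)}$.

**Example 2.1** (Matérn noise). The measure $\nu(d\xi)\propto(1+|\xi|^2)^{-r-d/2}d\xi$ satisfies (3). So does the normalized periodic covariance $(1-\Delta)^{-k}$ for $k>d/2$. In both cases $\Lambda$ is injective and of trace class (on a period cell in the second case). $\square$

**Evolution Operator** Let $I\subset\mathbb R$ be an open interval. Let $f\in C^\infty([0,T]\times I)$, and let $g\in C^\infty([0,T])$ be strictly positive. We say that $f$ is of *finite type* if

$$\text{for every }(t,y)\text{ there is }n\ge3\text{ with }\partial_y^nf(t,y)\ne0.\tag{4}$$

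**Example 2.2** (Analytic drifts). Condition (4) holds if each $f(t,\cdot)$ is real analytic and is not a polynomial of degree at most two. This covers (2), its analogues with softplus, GELU or sine, and the Allen-Cahn drift $y-y^3$. $\square$

**Data and Solutions** Fix $\beta>r$. The data space is the Banach space $\mathcal D=\mathcal H_\lambda+C^\beta$, where $C^\beta$ denotes the restrictions of $C_b^\beta(\mathbb R^d)$ to $\overline{\mathcal O}$. We study

$$d\mathbf X_t=[f(t,\mathbf X_t)+\mathbf N_t(\mathbf X_t)]dt+g(t)d\mathbf W_t,\qquad\mathbf X_0\in\mathcal D.\tag{5}$$

Here $f$ acts pointwise and $\mathbf N:[0,T]\times\mathcal H\to\mathcal D$ is any continuous map. For instance, $\mathbf N$ may be a Gaussian blur or a Fourier multiplier with finitely many modes.

Call $\mathbf A\in C([0,T];\mathcal D)$ a *regular forcing* if $t\mapsto\mathbf A_t(x)$ has finite variation for each $x$. A *solution* is a continuous function $\mathbf X:[0,T]\times\overline{\mathcal O}\to I$ such that

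$$\mathbf X_t(x)=\mathbf A_t(x)+\int_0^tf(s,\mathbf X_s(x))ds+\int_0^tg(s)d\mathbf W_s(x).\tag{6}$$

Equation (5) is the case $\mathbf A_t=\mathbf X_0+\int_0^t\mathbf N_s(\mathbf X_s)ds$.

### 2.2 Reconstruction Theorem

**Theorem 2.1** (Reconstruction from one snapshot). *Assume (3) and (4). Let $x\in\mathcal O$ and let $\mathcal U\subset\mathcal O$ be a neighborhood of $x$. There exist a countable set $D\subset\mathcal U$, a Borel map $R:\mathbb R^D\to C([0,T])$ and an event of probability one, depending only on $\mathbf W$, on which*

$$\big(\mathbf X_t(x)\big)_{0\le t\le T}=R\big(\mathbf X_T|_D\big)\tag{7}$$

*for every regular forcing and every solution of (6).*

*Consequently, there is a Borel map $\mathbf R:\mathcal H\to C([0,T];\mathcal H)$ such that every solution of (5) satisfies $\mathbf X=\mathbf R(\mathbf X_T)$ almost surely. The map $\mathbf R$ depends neither on the law of $\mathbf X_0$ nor on $\mathbf N$.*

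Once $\mathbf X$ is known, (5) gives $\mathbf W$. Classical backward uniqueness compares two solutions driven by the same noise. Theorem 2.1 says that even solutions driven by different typical noise samples cannot agree on an open set at time $T$, unless they agreed there at all earlier times.

The proof is in Appendix B.2 and has three parts. Write $\mathbf X_T(x)=\Phi(c(x))$, where $c(x)$ is the path driving the pixel $x$. Take $g=1$, and let $\nabla\Phi$ and $H$ be the Malliavin gradient and Hessian of $\Phi$. Then

$$\nabla\Phi(s)=J_s:=\exp\int_s^T\partial_yf(t,\mathbf X_t(x))dt.\tag{8}$$

First, the fine oscillations of $\mathbf X_T$ near $x$ reveal $\|\nabla\Phi\|^2$. This is again a rough function of $x$, so the measurement can be iterated. For affine $f$ it is constant, and iteration gives nothing.

Second, the iterated measurements mix derivatives of $\Phi$ of all orders. A Hamilton-Jacobi equation shows that suitable linear combinations of them equal $\langle\nabla\Phi,H^n\nabla\Phi\rangle$, for every $n$.

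Third, in the variable $a=\int_0^sJ_t^2dt$, the operator $H$ describes the vibrating string

$$-\phi''(a)=\zeta\,m(a)\phi(a),\qquad m(a)=J_s^{-3}\,\partial_y^2f(s,\mathbf X_s(x)),\tag{9}$$

whose mass may change sign. The numbers $\langle\nabla\Phi,H^n\nabla\Phi\rangle$ determine its Weyl function, and hence $m$. From there we recover the trajectory.

### 2.3 Applications of Theorem 2.1

#### 2.3.1 Analytic Scalar Diffusions

Let $b$ and $\sigma>0$ be real analytic on an open interval. Let $\mathbf X$ be an adapted solution, continuous on $[0,T]\times\overline{\mathcal O}$ and with values in that interval, of

$$d\mathbf X_t(x)=b(\mathbf X_t(x))dt+\sigma(\mathbf X_t(x))d\mathbf W_t(x),$$

where $\mathbf X_0\in C^\beta$ is independent of $\mathbf W$. Let $\chi'=1/\sigma$, and define $f$ by $f\circ\chi=b/\sigma-\sigma'/2$.

**Corollary 2.2** (Dichotomy). *Assume (3).*

1. *If $f$ is affine, then $\chi(\mathbf X)$ solves a linear equation, and for $0<t<T$ the value $\mathbf X_t(x)$ is not a function of $(\mathbf X_0,\mathbf X_T)$.*
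2. *Otherwise, $\mathbf X_T$ almost surely determines $(\mathbf X_t)_{0\le t\le T}$.*

#### 2.3.2 Gaussian and Stationary Initial Laws

The method also handles two natural classes of data that are as rough as the noise.

**Proposition 2.3.** *Assume (3) and (4).*

1. *Let $\tau>0$. Suppose that in (5) the datum $\mathbf X_0$ is independent of $\mathbf W$ and has a law absolutely continuous with respect to $\mathcal N(0,\tau\Lambda)$. Then $\mathbf X_T$ almost surely determines $(\mathbf X_t)_{0\le t\le T}$.*
2. *Let $g=1$ and $\mathbf N=0$. Let $f:\mathbb R\to\mathbb R$ be independent of time, with $f'\le-\kappa<0$ and with bounded derivatives of all positive orders. For the stationary solution, $\mathbf X_0$ almost surely determines the infinite past $(\mathbf X_t)_{t\le0}$.*

In the second case, let $\pi$ be the invariant law and $P_t$ the transition semigroup. Then $P_t^*F(\mathbf X_0)=\mathbb E[F(\mathbf X_{-t})|\mathbf X_0]=F(\mathbf X_{-t})$, so $P_t^*$ is an isometry of $L^2(\pi)$. There is thus no spectral gap in $L^2(\pi)$, although solutions with the same noise approach each other at rate $e^{-\kappa t}$. Appendices B.3 and B.4 contain the proofs.

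## 3 Nonlinear Hilbert Diffusion Models

This section draws the consequences for generative modeling. We assume (3) and (4). We also assume that (5) has a unique solution for each datum in $\mathcal D$, measurable in the datum and the noise. This holds, for example, if $I=\mathbb R$ and both $f$ and $\mathbf N$ are uniformly Lipschitz in the state. The datum $\mathbf X_0\in\mathcal D$ is independent of $\mathbf W$, and $\mu_t$ denotes the law of $\mathbf X_t$. Proofs are in Appendix C.

### 3.1 Nonexistence of Score Operators

The score operator of [16] is built from the logarithmic derivatives of $\mu_t$ along $\mathcal H_\lambda$.

**Corollary 3.1.**

1. *For every $t\in(0,T]$ and every nonzero $\varphi\in\mathcal D$,*
$$\lim_{\epsilon\downarrow0}\mathrm{TV}\big(\mathrm{Law}(\mathbf X_t+\epsilon\varphi),\mu_t\big)=1.$$
*Hence $\mu_t$ has no logarithmic derivative along any nonzero element of $\mathcal H_\lambda$.*
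2. *If $\psi\in\mathcal H$ and $\langle\Lambda\psi,\psi\rangle>0$, then $\langle\widehat{\mathbf X}_t,\psi\rangle$ is not a semimartingale in any filtration to which $\widehat{\mathbf X}$ is adapted. Hence $\widehat{\mathbf X}$ solves no Itô equation, whatever the coefficients.*

### 3.2 Priors and Sampling

Sampling starts from a prior chosen to approximate $\mu_T$ regardless of the data. In total variation or relative entropy, no such prior exists.

**Corollary 3.2.** *For any two data laws $\mu_0,\mu_0'$ on $\mathcal D$,*

$$\mathrm{TV}(\mu_T,\mu_T')=\mathrm{TV}(\mu_0,\mu_0'),\qquad\mathrm{KL}(\mu_T\|\mu_T')=\mathrm{KL}(\mu_0\|\mu_0').$$

*Any fixed probability measure on $\mathcal H$ is singular to $\mathrm{Law}(\mathbf X_T|\mathbf X_0=v)$ for all but countably many $v\in\mathcal D$.*

Finally, let $\mathbf N=0$, and let $\Pi_1\subset\Pi_2\subset\cdots$ be finite pixel grids with dense union in $\mathcal O$. The restriction $X^n$ of $\mathbf X$ to $\Pi_n$ is a finite-dimensional diffusion. Let $\widetilde X^n$ be a conditionally independent copy of $X^n$ given $X^n_T$. This is what an exact reverse sampler produces from the noised image using fresh randomness.

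**Corollary 3.3.**

1. *For each $x\in\bigcup_n\Pi_n$, $\ \sup_{t\le T}|\widetilde X^n_t(x)-\mathbf X_t(x)|\to0$ in probability.*
2. *Let $t\in(0,T]$ and $\varphi\in\mathcal D\setminus\{0\}$. If $\rho_n$ is the logarithmic derivative of the law of $X_t^n$ along $\varphi|_{\Pi_n}$, then $\mathbb E|\rho_n(X^n_t)|\to\infty$.*

## 4 Related Works

Time-reversal in infinite dimensions goes back to Föllmer and Wakolbinger [10] and Millet, Nualart and Sanz [18], who work under entropy or integrability conditions. The generative models of [11, 16, 21] use linear forward equations. For nonlinear equations, [19] derives a Malliavin formula for the logarithmic derivative under nondegeneracy and compatibility hypotheses, and [8, 17] study reversal and entropy production. These works give sufficient conditions. Corollary 3.1 shows that no criterion for the existence of a score can cover even (2).

Among negative results, Walsh [25] constructs a semimartingale whose reversal is not a semimartingale, by deliberately encoding the past in the length of a flat stretch of the path. The proof of Corollary 3.1(2) ends as his does, but here the equation performs the encoding by itself. Dalang and Walsh [6] find obstructions to reversing hyperbolic equations. The papers [12, 20] prove that certain nonlinear evolutions have laws singular to those of their linearizations. Singularity distinguishes one law from another, whereas Theorem 2.1 recovers every random input. We know of no earlier theorem of this kind for an equation with nondegenerate additive noise.

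Several tools are borrowed. Quadratic variations of higher-order differences are standard in the statistics of Gaussian processes [14], and the linearization (12) is a pointwise form of Bony's paralinearization [4]. Iterating brackets to read off spectral information appears in Yor's work on filtrations of quadratic Brownian martingales [26]. Lemma B.3 extends that mechanism from quadratic functionals to arbitrary smooth ones, and its case $n=1$ is the Hessian formula of $\Gamma$-calculus [2]. The inverse spectral theorem is due to Eckhardt and Kostenko [9]. It extends Krein's theorem for positive masses and rests on the work of de Branges [7].

## 5 Limitation and Conclusion

For analytic pointwise evolution operators and noise of finite regularity, the forward process either is Gaussian up to a change of variables or retains its entire history. In the latter case the time-reversal formula has no infinite-resolution counterpart, and adding a smoothing term $\mathbf N$ does not change this. By contrast, many parabolic equations are strong Feller [5], which rules out such reconstruction. This gives a structural reason to use heat dissipation when the drift is nonlinear.

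The results are qualitative. We give no rate in the resolution, and we do not claim that a nonlinear model fails on a fixed grid. We do not treat coupled channels, nonsmooth drifts such as ReLU, or arbitrary rough data. Noise with $C^\infty$ samples also remains open, including the squared-exponential kernel used in the experiments of [16].

## References

[1] B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12, 1982.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] J. Birrell, M. Katsoulakis, L. Rey-Bellet, B. Zhang, W. Zhu. Nonlinear denoising score matching for enhanced learning of structured distributions. Preprint, 2024.

[4] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14, 1981.

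[5] G. Da Prato, J. Zabczyk. *Ergodicity for Infinite Dimensional Systems*. Cambridge University Press, 1996.

[6] R. C. Dalang, J. B. Walsh. Time-reversal in hyperbolic s.p.d.e.'s. *Ann. Probab.* 30, 2002.

[7] L. de Branges. *Hilbert Spaces of Entire Functions*. Prentice-Hall, 1968.

[8] J. Duan, A. Zhang, J. Zimmer. Entropy production and reversibility criteria for stochastic evolution equations. arXiv:2608.11059.

[9] J. Eckhardt, A. Kostenko. The inverse spectral problem for indefinite strings. *Invent. Math.* 204, 2016.

[10] H. Föllmer, A. Wakolbinger. Time reversal of infinite-dimensional diffusions. *Stochastic Process. Appl.* 22, 1986.

[11] G. Franzese et al. Continuous-time functional diffusion processes. *NeurIPS*, 2023.

[12] M. Hairer, S. Kusuoka, H. Nagoji. Singularity of solutions to singular SPDEs. arXiv:2409.10037.

[13] U. G. Haussmann, É. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.

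[14] J. Istas, G. Lang. Quadratic variations and estimation of the local Hölder index of a Gaussian process. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

[15] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[16] S. Lim, E. Yoon, T. Byun, T. Kang, S. Kim, K. Lee, S. Choi. Score-based generative modeling through stochastic evolution equations in Hilbert spaces. *NeurIPS*, 2023.

[17] Z. Liu, H. Ge. Nonequilibrium thermodynamics of semilinear stochastic partial differential equations. arXiv:2610.38166.

[18] A. Millet, D. Nualart, M. Sanz. Time reversal for infinite-dimensional diffusions. *Probab. Theory Related Fields* 82, 1989.

[19] E. Mirafzali, F. Proske, R. Marinescu. Logarithmic derivatives of variational and singular stochastic partial differential equations. arXiv:2608.21805.

[20] N. Nikov, L. Tolomeo. Gaussian measures under the Navier-Stokes and heat flows are mutually singular. arXiv:2610.23591.

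[21] J. Pidstrigach, Y. Marzouk, S. Reich, S. Wang. Infinite-dimensional diffusion models. *J. Mach. Learn. Res.* 25, 2024.

[22] R. Singhal, M. Goldstein, R. Ranganath. What's the score? Automated denoising score matching for nonlinear diffusions. *ICML*, 2024.

[23] Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[24] C. Stricker. Quasimartingales, martingales locales, semimartingales et filtration naturelle. *Z. Wahrsch. Verw. Gebiete* 39, 1977.

[25] J. B. Walsh. A non reversible semi-martingale. *Séminaire de Probabilités XVI*, 1982.

[26] M. Yor. Les filtrations de certaines martingales du mouvement brownien dans $\mathbb R^n$. *Séminaire de Probabilités XIII*, 1979.

## A Notation

- $\mathrm{TV}(\mu,\mu')=\sup_S|\mu(S)-\mu'(S)|$, and $\mathrm{KL}$ is relative entropy.
- $E=C([0,T])$ with the supremum norm, and $L=L^2(0,T)$.
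- $\iota:L\to E$ is given by $(\iota h)_t=\int_0^th_s\,ds$.
- $DG$ is the Fréchet derivative of $G$.
- $\mathcal A[[p]]$ is the space of formal power series in $p$ with coefficients in $\mathcal A$.

## B Reconstruction of the Past in Nonlinear Stochastic Evolution Equations

### B.1 Preliminaries

**Solution Map** The time change $t\mapsto\int_0^tg^2$ turns $\int g\,d\mathbf W$ into a $\Lambda$-Wiener process and $f$ into $f/g^2$. It preserves (4), so we assume $g=1$.

The map $u\mapsto u-\int_0^\cdot f(s,u_s)ds$ is smooth on the open set $C([0,T];I)\subset E$. It is injective by Gronwall's lemma, and its derivative is the identity minus a Volterra operator, hence invertible. Its image $E_f$ is therefore open, and its inverse $c\mapsto u(c)$ is smooth. Put $\Phi(c)=u_T(c)$. Equation (6) becomes

$$\mathbf X_\cdot(x)=u(c(x)),\qquad\mathbf X_T(x)=\Phi(c(x)),\qquad c(x):=\mathbf A_\cdot(x)+\mathbf W_\cdot(x).\tag{10}$$

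Let $E_*$ be the Borel set of paths in $E_f$ that have infinite variation on every interval.

**Iterated Brackets** For $G,G'\in C^\infty(E_f)$, define

$$\nabla G=\iota^*DG,\qquad\nabla^2G=\iota^*(D^2G)\iota,\qquad\Gamma(G,G')=\langle\nabla G,\nabla G'\rangle_L.$$

Put $H=\nabla^2\Phi$, which at each $c$ is a bounded self-adjoint operator on $L$. Let $\mathcal M$ be the countable set of expressions built from $\Phi$ by repeated use of $\Gamma$. Let $\mathcal A\subset C^\infty(E_f)$ be the linear span of $\mathcal M$, and let $\mathcal A_2$ be the span of the expressions other than $\Phi$. Thus $\Gamma(\mathcal A,\mathcal A)\subset\mathcal A_2$.

**Indefinite Strings** We use the following special case of [9, Theorem 6.1]. In the notation of that paper, it concerns the string $(\ell,m(\ell-\cdot),0)$, whose Weyl function is $-\phi'(\ell)/(\zeta\phi(\ell))$.

**Theorem B.1** (Eckhardt-Kostenko). *Let $0<\ell<\infty$, and let $m\in L^1_{\rm loc}((0,\ell])$ be real valued. For $\zeta\in\mathbb C\setminus\mathbb R$, the equation $-\phi''=\zeta m\phi$ has a nonzero solution with $\phi'\in L^2(0,\ell)$ and $\phi(0+)=0$, unique up to a scalar. The ratio $\phi'(\ell)/\phi(\ell)$, as a function of $\zeta$, determines $m$ almost everywhere.*

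### B.2 Proof of Theorem 2.1

**Lemma B.2** (Brackets are observable). *There exist a countable set $D\subset\mathcal U$ containing $x$, Borel maps $\widehat G:\mathbb R^D\to\mathbb R^D$ for $G\in\mathcal M$, and an event of probability one depending only on $\mathbf W$, with the following property. On this event, every solution of (6) satisfies*

$$\widehat G[\mathbf X_T](y)=G(c(y))\qquad(G\in\mathcal M,\ y\in D).$$

*Moreover, $\widehat\Phi$ is the identity, and $\widehat G[\mathbf X_T+\varphi]=\widehat G[\mathbf X_T]$ for all $\varphi\in\mathcal D$ and all $G\ne\Phi$.*

*Proof. Step 1: choice of scales.* Choose a coordinate vector $\mathbf e$ such that replacing $|\xi|$ by $|\xi\cdot\mathbf e|$ in (3) gives the same $r$. Fix an integer $k>\beta$ and numbers $0<\alpha<\alpha'<r<\gamma<\beta$ with

$$\lfloor\alpha\rfloor=\lfloor\alpha'\rfloor,\qquad\gamma<\alpha+\min\{\alpha,1\}.$$

Let $\Delta_\epsilon$ be the $k$-th forward difference with step $\epsilon\mathbf e$, and put

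$$\sigma_\epsilon^2=\int|e^{i\epsilon\xi\cdot\mathbf e}-1|^{2k}\nu(d\xi)\ \ge\ C^{-1}\nu\big(1\le\epsilon|\xi\cdot\mathbf e|\le2\big).$$

We have $\sigma_\epsilon\ge\epsilon^\gamma$ for infinitely many $\epsilon=2^{-j}$. Otherwise $\int|\xi\cdot\mathbf e|^{2b}d\nu$ would be finite for every $b<\gamma$, contradicting $\gamma>r$.

Along these scales, the unit vectors $q_\epsilon=(e^{i\epsilon\xi\cdot\mathbf e}-1)^k/\sigma_\epsilon$ of $L^2(\nu)$ satisfy $|q_\epsilon|\le|\xi|^k\epsilon^{k-\gamma}$, so they tend weakly to zero. We can therefore choose such scales $\epsilon_n\le2^{-n}$ with

$$|\langle q_{\epsilon_n},q_{\epsilon_j}\rangle|\le2^{-n}\qquad(j<n).$$

Let $D=\{x+h\mathbf e:h\in[0,\delta)\text{ a dyadic rational}\}$, with $\delta$ so small that $D\subset\mathcal U$. For $v\in\mathbb R^D$ and $y\in D$, set $\mathsf d_nv(y)=\Delta_{\epsilon_n}v(y)/\sigma_{\epsilon_n}$. For each $y$ this is defined for all but finitely many $n$. We set the remaining terms to zero, which affects no limit below. Fix $y\in D$ in Steps 2 to 4.

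*Step 2: elements of $\mathcal D$ are invisible.* For $\varphi\in C^\beta$, we have $|\mathsf d_n\varphi(y)|\le C\epsilon_n^{\beta-\gamma}\|\varphi\|_{C^\beta}$. For $\varphi\in\mathcal H_\lambda$, the number $\mathsf d_n\varphi(y)=\int e^{i\xi\cdot y}q_{\epsilon_n}\hat\varphi\,d\nu$ is bounded by $\|\varphi\|_{\mathcal H_\lambda}$ and tends to zero. The functionals $\varphi\mapsto\mathsf d_n\varphi(y)$ are thus uniformly bounded on $\mathcal D$ and tend to zero pointwise, hence uniformly on compact sets. In particular, $\|\mathsf d_n\mathbf A_\cdot(y)\|_E\to0$.

We also record the inequality

$$\Big|e^{ib}-\sum_{j\le\lfloor\alpha\rfloor}\frac{(ib)^j}{j!}\Big|\le2|b|^{\alpha'}\qquad(b\in\mathbb R).\tag{11}$$

By (11) on $\mathcal H_\lambda$ and Taylor's theorem on $C^\beta$, the map $h\mapsto\mathbf A_\cdot(y+h\mathbf e)$ equals an $E$-valued polynomial of degree at most $\lfloor\alpha\rfloor$, up to $O(|h|^\alpha)$.

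*Step 3: the almost sure event.* Subtract from $\mathbf W_\cdot(y+h\mathbf e)$ its mean-square Taylor polynomial of degree $\lfloor\alpha\rfloor$. By (11), the remainder is a Brownian motion multiplied by a constant $O(|h|^{\alpha'})$. By Borel-Cantelli, almost surely its $E$-norm is $O(\epsilon_n^\alpha)$ at the points $h=j\epsilon_n$, $0\le j\le k$.

The paths $B_n=\mathsf d_n\mathbf W_\cdot(y)$ are jointly Gaussian standard Brownian motions. The pair $(B_n,B_j)$ has the constant correlation $\langle q_{\epsilon_n},q_{\epsilon_j}\rangle$. For a square-integrable Wiener functional $F$, the chaos expansion gives

$$|\mathrm{Cov}(F(B_n),F(B_j))|\le2^{-n}\,\mathrm{Var}\,F\qquad(j<n).$$

So $N^{-2}\sum_{n\le N^2}F(B_n)$ has variance $O(N^{-2})$ and converges almost surely to $\mathbb EF$.

The set $\mathcal S=\{DG(c):G\in\mathcal M,\ c\in E_f\}$ is separable in $E^*$, being a countable union of continuous images of $E_f$. Apply the last convergence to $F=\|\cdot\|_E^2$, and to $F=l\cdot l'$ with $l,l'$ in a countable dense subset of $\mathcal S$. By approximation, almost surely

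$$N^{-2}\sum_{n\le N^2}l(B_n)\,l'(B_n)\longrightarrow\langle\iota^*l,\iota^*l'\rangle_L\qquad\text{for all }l,l'\in\mathcal S\text{ simultaneously}.$$

We work on the intersection of these events over $y\in D$.

*Step 4: linearization.* By Steps 2 and 3, we can write $c(y+h\mathbf e)=P(h)+Z(h)$. Here $P$ is a polynomial of degree less than $k$ with $P(0)=c(y)$, and $\|Z(j\epsilon_n)\|_E=O(\epsilon_n^\alpha)$ for $0\le j\le k$. For $G\in\mathcal M$, the derivative $DG$ is Lipschitz near $c(y)$. Hence, at these points,

$$G(c(y+h\mathbf e))=G(P(h))+DG(c(y))Z(h)+O\big(\epsilon_n^{\alpha+\min\{\alpha,1\}}\big).$$

The $k$-th difference of the smooth function $G\circ P$ is $O(\epsilon_n^k)$, and that of $P$ is zero. Dividing by $\sigma_{\epsilon_n}\ge\epsilon_n^\gamma$ and using Step 2, we obtain

$$\mathsf d_n(G\circ c)(y)=DG(c(y))B_n+o(1).\tag{12}$$

*Step 5: iteration.* Define $\widehat\Phi[v]=v$ and, recursively,

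$$\widehat{\Gamma(G,G')}[v](y)=\lim_{N\to\infty}N^{-2}\sum_{n\le N^2}\mathsf d_n\widehat G[v](y)\;\mathsf d_n\widehat{G'}[v](y),$$

with value zero when there is no finite limit. These maps are Borel. By (12), Step 3 and the Cauchy-Schwarz inequality, induction gives $\widehat G[\mathbf X_T]=G\circ c$ on $D$. By Step 2, adding $\varphi\in\mathcal D$ to $\mathbf X_T$ changes $\mathsf d_n\widehat\Phi$ by $o(1)$, so it changes none of the limits. $\square$

We next isolate the Hessian inside $\mathcal A$. For a smooth Banach-valued function $F$ on $E_f$, let $\mathcal TF$ be the Taylor series at $p=0$ of

$$c\longmapsto F\big(c+p\,\iota\nabla\Phi(c)\big).$$

Extend $\mathcal T$ to formal series by $\mathcal T\sum_jp^jF_j=\sum_jp^j\mathcal TF_j$. No convergence in $p$ will be needed.

**Lemma B.3** (Brackets contain the powers of the Hessian). *The map $\mathcal T$ preserves $\mathcal A[[p]]$. For all $G,G'\in\mathcal A$ and $n\ge0$, the function $\langle\nabla G,H^n\nabla G'\rangle$ belongs to $\mathcal A_2$.*

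*Proof.* The map $\mathcal T$ commutes with bounded bilinear products. For a scalar series $F$, the chain rule gives

$$\nabla\mathcal TF=(1+pH)\,\mathcal T\nabla F,\tag{13}$$

$$\partial_p\mathcal TF=\mathcal T\partial_pF+\langle\mathcal T\nabla F,\nabla\Phi\rangle,\tag{14}$$

$$\partial_p\mathcal T\nabla F=\mathcal T\nabla\partial_pF+(\mathcal T\nabla^2F)\nabla\Phi.\tag{15}$$

Let $\Psi\in\mathcal A[[p]]$ be the formal solution of the Hamilton-Jacobi equation

$$\partial_p\Psi=-\tfrac12\Gamma(\Psi,\Psi),\qquad\Psi|_{p=0}=\Phi,$$

whose coefficients are defined recursively. Then $\nabla\partial_p\Psi=-(\nabla^2\Psi)\nabla\Psi$. By (15), the series $Y=\mathcal T\nabla\Psi-\nabla\Phi$ satisfies

$$\partial_pY=-(\mathcal T\nabla^2\Psi)Y,\qquad Y|_{p=0}=0.$$

Hence $Y=0$. Substituting $\nabla\Phi=\mathcal T\nabla\Psi$ in (14) yields

$$\partial_p\mathcal TF=\mathcal T\mathcal LF,\qquad\mathcal LF:=\partial_pF+\Gamma(\Psi,F).$$

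Therefore $\partial_p^n\mathcal TF|_{p=0}=\mathcal L^nF|_{p=0}$. Since $\mathcal L$ preserves both $\mathcal A[[p]]$ and $\mathcal A_2[[p]]$, so does $\mathcal T$. Since $\mathcal T-1$ raises the order in $p$, the map $\mathcal T$ is invertible on $\mathcal A[[p]]$.

Now let $F=\mathcal T^{-1}G$ and $F'=\mathcal T^{-1}G'$. By (13), $\mathcal T\nabla F=(1+pH)^{-1}\nabla G$, and likewise for $F'$. Thus

$$\mathcal T\Gamma(F,F')=\langle\nabla G,(1+pH)^{-2}\nabla G'\rangle=\sum_{n\ge0}(n+1)(-p)^n\langle\nabla G,H^n\nabla G'\rangle.$$

The left side lies in $\mathcal A_2[[p]]$, which proves the claim. $\square$

**The String of a Trajectory** Fix $c\in E_f$ and write $u=u(c)$. Linearizing the equation gives $\nabla\Phi(c)=J$, where $J_s=\exp\int_s^T\partial_yf(t,u_t)dt$. Put

$$\theta(s)=\int_0^sJ_t^2dt,\qquad\ell=\theta(T),\qquad m_n(\theta(s))=J_s^{-n-1}\partial_y^nf(s,u_s)\quad(n\ge2).$$

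The formula $(Uh)(\theta(s))=h_s/J_s$ defines a unitary map $U:L\to L^2(0,\ell)$ with $U\nabla\Phi(c)=1$.

For $h\in L$ and small real $p$, let $z_p(\theta(s))=J_s\big(u_s(c+p\iota h)-u_s\big)$. Subtracting the two equations gives

$$z_p'(a)=p\,(Uh)(a)+Q(a,z_p(a)),\qquad z_p(0)=0,\tag{16}$$

where

$$Q(\theta(s),z)=J_s^{-1}\big[f(s,u_s+z/J_s)-f(s,u_s)-\partial_yf(s,u_s)\,z/J_s\big].$$

The Taylor series of $Q(a,\cdot)$ at zero is $\sum_{n\ge2}m_n(a)z^n/n!$. Applying the formula for $\nabla\Phi$ at $c+p\iota h$, and keeping $U$ attached to $c$, we get

$$\big(U\nabla\Phi(c+p\iota h)\big)(a)=\exp\int_a^\ell\partial_zQ(b,z_p(b))\,db.\tag{17}$$

Differentiating at $p=0$ shows that $\mathsf M:=UH(c)U^{-1}$ is the compact self-adjoint operator

$$(\mathsf M\eta)(a)=\int_a^\ell m_2(b)\phi(b)\,db,\qquad\phi(b):=\int_0^b\eta.\tag{18}$$

Below, objects attached to a second path $\tilde c$ carry a tilde.

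**Lemma B.4.** *Let $c,\tilde c\in E_*$ satisfy $G(c)=G(\tilde c)$ for every $G\in\mathcal A_2$. Then $\ell=\tilde\ell$ and $m_n=\tilde m_n$ for every $n\ge2$.*

*Proof. Step 1: the mass $m_2$.* We have $\ell=\Gamma(\Phi,\Phi)(c)=\tilde\ell$. For nonreal $\zeta$, let $\eta=(1-\zeta\mathsf M)^{-1}1$ and $\phi=\int_0^\cdot\eta$. By (18),

$$-\phi''=\zeta m_2\phi,\qquad\phi(0)=0,\qquad\phi'(\ell)=1,\qquad\phi(\ell)=\int_0^\ell(1-\zeta\mathsf M)^{-1}1\,da.$$

The last expression is analytic off the real axis and near zero. Its Taylor coefficients at zero are $\langle\nabla\Phi,H^n\nabla\Phi\rangle(c)$. By Lemma B.3, these are the same for $\tilde c$. Theorem B.1 now gives $m_2=\tilde m_2$, and so $\mathsf M=\widetilde{\mathsf M}$.

*Step 2: $m_2$ vanishes on no interval.* Suppose $\partial_y^2f(s,u_s)=0$ on an open interval. By (4), there is $n\ge2$ such that $\partial_y^nf(s,u_s)$ vanishes identically on it, while $\partial_y^{n+1}f(s_0,u_{s_0})\ne0$ at one of its points $s_0$. By the implicit function theorem, $u$ is smooth near $s_0$. Then $c$ has finite variation near $s_0$, contradicting $c\in E_*$.

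*Step 3: the vectors $\mathsf M^n1$ span a dense subspace.* Their orthogonal complement is invariant under $\mathsf M$. If it were nonzero, it would contain an eigenvector $\eta$, with eigenvalue $\omega$ say. Then $\phi=\int_0^\cdot\eta$ satisfies $\phi(\ell)=\langle\eta,1\rangle=0$.

If $\omega\ne0$, then (18) gives $\omega\phi''=-m_2\phi$ and $\phi'(\ell)=0$, so $\phi=0$. If $\omega=0$, then $m_2\phi=0$, so $\phi=0$ by Step 2. Both cases contradict $\eta\ne0$.

*Step 4: the higher coefficients.* For $G\in\mathcal A$, Lemma B.3 gives

$$\langle U\nabla G(c),\mathsf M^n1\rangle=\langle\widetilde U\nabla G(\tilde c),\mathsf M^n1\rangle\qquad(n\ge0).$$

By Step 3, $U\nabla G(c)=\widetilde U\nabla G(\tilde c)$. Apply this to the coefficients of $\mathcal T\Phi$ and use (13). Since $\mathsf M=\widetilde{\mathsf M}$, we obtain

$$U(\mathcal T\nabla\Phi)(c)=\widetilde U(\mathcal T\nabla\Phi)(\tilde c).$$

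These are the Taylor series of (17) for the directions with $Uh=1$ and $\widetilde U\tilde h=1$. Take logarithms and differentiate in $a$. It follows that the formal series

$$\sum_{n\ge2}\frac{m_n(a)\,z_p(a)^{n-1}}{(n-1)!}\tag{19}$$

is the same for $c$ and $\tilde c$.

By (16), $z_p(a)=pa+O(p^2)$, and its coefficient of $p^j$ is determined by $m_2,\dots,m_j$. So the coefficient of $p^{n-1}$ in (19) is $m_n(a)a^{n-1}/(n-1)!$ plus an expression determined by $m_2,\dots,m_{n-1}$. Induction on $n$ and continuity finish the proof. $\square$

**Lemma B.5.** *The map $\Xi:c\mapsto(G(c))_{G\in\mathcal M}$ is injective on $E_*$.*

*Proof.* Suppose $\Xi(c)=\Xi(\tilde c)$. Regard $s$, $J$ and $u$ as functions of $a=\theta(s)$. They satisfy

$$s'=J^{-2},\qquad J'=-J^{-1}\partial_yf(s,u),\qquad\partial_y^nf(s,u)=J^{n+1}m_n\quad(n\ge2).\tag{20}$$

By Lemma B.4, the triple $(\tilde s,\tilde J,\tilde u)$ satisfies the same system. At $a=\ell$ both triples equal $(T,1,\Phi(c))$.

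Let $a_0$ be the infimum of those $a$ for which the triples agree on $[a,\ell]$, and suppose $a_0>0$. By continuity they agree at $a_0$. By (4), there is $n\ge2$ with $\partial_y^{n+1}f(s(a_0),u(a_0))\ne0$. Near $a_0$, the last equation of (20) then gives

$$|u-\tilde u|\le C\big(|s-\tilde s|+|J-\tilde J|\big).$$

Insert this in the first two equations. Gronwall's lemma shows that the triples agree in a neighborhood of $a_0$, a contradiction. Hence $u(c)=u(\tilde c)$, and so $c=\tilde c$. $\square$

**Conclusion of the Proof** The map $\Xi$ is continuous, and it is injective on the Borel set $E_*$. By the Lusin-Souslin theorem [15, Theorem 15.1], $\Xi(E_*)$ is Borel and $\Xi^{-1}$ is Borel on it. Define

$$R(v)=u\Big(\Xi^{-1}\big((\widehat G[v](x))_{G\in\mathcal M}\big)\Big),$$

with $R(v)=0$ when the argument of $\Xi^{-1}$ is outside $\Xi(E_*)$.

Almost surely $\mathbf W_\cdot(x)$ has infinite variation on every interval, and then $c(x)\in E_*$ for every regular forcing and every solution. Lemma B.2 and (10) give (7).

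For the last assertion, point values of a continuous function are limits of its averages over small balls, so they are Borel functions on $\mathcal H$. Apply (7) on a countable dense set of points. Since $\mathbf X$ is uniformly continuous, it is the limit in $C([0,T];\mathcal H)$ of the nearest-point interpolations of these paths. This defines $\mathbf R$, with value zero where the limit does not exist. $\square$

### B.3 Proof of Corollary 2.2

Each $\mathbf W_\cdot(x)$ is a standard Brownian motion. By Itô's formula, $\mathbf Y=\chi(\mathbf X)$ solves $d\mathbf Y=f(\mathbf Y)dt+d\mathbf W$, with $\mathbf Y_0\in C^\beta$ and $f$ analytic.

If $f$ is not a polynomial of degree at most two, then (4) holds and Theorem 2.1 applies.

If $f''$ is a nonzero constant, only the injectivity of $\Xi$ needs a different argument. Step 1 of Lemma B.4 does not use (4), and it determines $m_2=f''J^{-3}$. This gives $J$ as a function of $a$. The first two equations of (20) then give $s$ and $f'(u)$, hence $u$.

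If $f$ is affine with slope $\omega$, then $\mathbf Y_t$ is a function of $\mathbf Y_0$ plus $\mathbf Z_t=\int_0^te^{\omega(t-s)}d\mathbf W_s$. The covariance of $\mathbf Z$ is the product of a function of the times and a function of the positions. Hence, for $0<t<T$, there is a scalar $\kappa$ such that $\mathbf Z_t-\kappa\mathbf Z_T$ is independent of $(\mathbf Y_0,\mathbf Z_T)$. This field has positive variance at every point, which proves (1). $\square$

### B.4 Proof of Proposition 2.3

Lemmas B.2 and B.3 use only the following properties of the path space. The space $E$ is a separable Banach space, $\Phi$ is smooth on an open subset of it, and the normalized noise at a point is a Gaussian element of $E$ with covariance $\iota\iota^*$. We specify $E$, $L$ and $\iota$ in each case, and check Lemmas B.4 and B.5.

**Gaussian Data** By absolute continuity, it suffices to obtain the almost sure event when $\mathbf X_0\sim\mathcal N(0,\tau\Lambda)$. We regard $\mathbf X_0+\mathbf W$ as the noise. Keep $E$, let $L$ consist of the functions in $L^2(-\tau,T)$ that are constant on $(-\tau,0)$, and put $(\iota h)_t=\int_{-\tau}^th$.

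Set $J_s=J_0$ for $s<0$ and $\theta(s)=\int_{-\tau}^sJ^2$. Set $Q=0$ and $m_n=0$ on $[0,\theta(0))$. Then $U$ maps $L$ onto the space $L'$ of functions in $L^2(0,\ell)$ that are constant on $(0,\theta(0))$. Formulas (16) to (18) hold, with $z_p$ linear on that initial interval.

Steps 1 and 2 of Lemma B.4 show that $m_2=\tilde m_2$ and that its support is $[\theta(0),\ell]$. Hence $\theta(0)=\tilde\theta(0)$. Step 3 holds in $L'$: if $m_2\phi=0$, then $\phi$ vanishes on $[\theta(0),\ell]$ and at $0$, and it is linear in between, so $\phi=0$. Step 4 and Lemma B.5 apply unchanged on $[\theta(0),\ell]$.

**Stationary Solution** Let $E$ be the space of continuous paths on $(-\infty,0]$ with $c_t=o(|t|)$, normed by $\sup_t|c_t|/(1+|t|)$. Let $L=L^2(-\infty,0)$ and $(\iota h)_t=-\int_t^0h$.

Let $u^S$ solve $(u-c)'=f(u)$ on $[-S,0]$ with $u_{-S}=c_{-S}$. Since $f'\le-\kappa$, variation of constants and induction on $n\ge1$ give

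$$|u^S_t|\le C(1+\|c\|)(1+|t|),\qquad\|D^nu^S_t\|\le C_n(1+|t|)^n,$$

uniformly in $S$ and $c$. Solutions contract at rate $\kappa$, so $u_t^S$ converges as $S\to\infty$, uniformly on bounded subsets of $E$. By interpolation, so do all its derivatives. The limit $u$ satisfies the same bounds, $\Phi=u_0$ is smooth, and the stationary solution is $u(\mathbf W_\cdot(x))$.

Now put $J_s=\exp\int_s^0f'(u_t)dt\le e^{\kappa s}$ and $\theta(s)=\int_{-\infty}^sJ^2\le J_s^2/(2\kappa)$. Thus $\ell=\theta(0)<\infty$. Formulas (16) to (18) hold on $(0,\ell]$. The function $z_p$ and its Taylor coefficients vanish at $0+$, because $J$ decays exponentially while the variations of $u$ grow polynomially. Finally, $\mathsf M=\int m_2(a)\,1_{[0,a]}\otimes1_{[0,a]}\,da$ is compact, since

$$\int_0^\ell a\,|m_2(a)|\,da\le\frac{\|f''\|_\infty}{2\kappa}\int_{-\infty}^0J_s\,ds<\infty.$$

Theorem B.1 allows $m_2$ to be unbounded near $0$. The proofs of Lemmas B.4 and B.5 therefore apply on $(0,\ell]$.

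In both cases we conclude as in Appendix B.2. $\square$

## C Nonlinear Hilbert Diffusion Models

### C.1 Proof of Corollary 3.1

(1) We may take $t=T$. Choose $x\in\mathcal O$ with $\varphi(x)\ne0$. The Borel set

$$S=\big\{v\in\mathcal H:(\widehat G[v](x))_{G\in\mathcal M}\in\Xi(E_*)\big\}$$

satisfies $\mu_T(S)=1$. Work on the event of Theorem 2.1, and suppose $\mathbf X_T+\epsilon\varphi\in S$. By Lemma B.2, there is $\tilde c\in E_*$ with

$$\Phi(\tilde c)=\mathbf X_T(x)+\epsilon\varphi(x),\qquad G(\tilde c)=G(c(x))\quad(G\in\mathcal A_2).$$

Evaluating the conclusion of Lemma B.4 at $a=\ell$ gives

$$\partial_y^nf\big(T,\mathbf X_T(x)+\epsilon\varphi(x)\big)=\partial_y^nf\big(T,\mathbf X_T(x)\big)\qquad(n\ge2).$$

By (4), one of these derivatives is strictly monotone near $\mathbf X_T(x)$. The identities therefore fail for all sufficiently small $\epsilon>0$. Hence $\mathbb P(\mathbf X_T+\epsilon\varphi\in S)\to0$, which is the stated limit.

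Suppose $\rho\in L^1(\mu_T)$ were a logarithmic derivative along $\varphi$. For bounded smooth cylinder functions $F$, integration by parts would give

$$\int[F(v+\epsilon\varphi)-F(v)]\,\mu_T(dv)=-\int_0^\epsilon\!\!\int F(v+b\varphi)\rho(v)\,\mu_T(dv)\,db.$$

Such functions determine total variation, so

$$\mathrm{TV}\big(\mathrm{Law}(\mathbf X_T+\epsilon\varphi),\mu_T\big)\le\epsilon\|\rho\|_{L^1(\mu_T)}.\tag{21}$$

This contradicts the limit.

(2) By Theorem 2.1, the completed natural filtration of $\widehat{\mathbf X}$ is constant in time. In a constant filtration every continuous local martingale is constant, so every continuous semimartingale has finite variation. However, $\langle\widehat{\mathbf X},\psi\rangle$ has quadratic variation $\langle\Lambda\psi,\psi\rangle\int_0^Tg^2>0$ on $[0,T]$. It is therefore not a semimartingale in this filtration.

By Stricker's theorem [24], a semimartingale remains one in any smaller filtration to which it is adapted. So no larger filtration makes $\langle\widehat{\mathbf X},\psi\rangle$ a semimartingale either. $\square$

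### C.2 Proof of Corollary 3.2

The forward transition kernel maps $(\mu_0,\mu_0')$ to $(\mu_T,\mu_T')$. The Borel map $w\mapsto\mathbf R(w)_0$ maps the second pair back to the first. The data processing inequality, applied in both directions, gives both identities.

The sets $\{w:\mathbf R(w)_0=v\}$, for $v\in\mathcal D$, are disjoint, and each carries the corresponding law of $\mathbf X_T$. A probability measure gives positive mass to at most countably many of them. $\square$

### C.3 Proof of Corollary 3.3

(1) By continuity, the $\sigma$-fields $\sigma(X^n_T)$ increase to $\sigma(\mathbf X_T)$. By Theorem 2.1, the path $Y=\mathbf X_\cdot(x)$ is measurable with respect to the completion of the limit. Hence there are $\sigma(X^n_T)$-measurable paths $Y_n$ with $\|Y_n-Y\|_E\to0$ in probability. For large $n$, the pairs $(\widetilde X^n_\cdot(x),Y_n)$ and $(Y,Y_n)$ have the same law. The triangle inequality gives the claim.

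(2) Fix $\epsilon>0$. The total variation distance between the grid restrictions of $\mathbf X_t+\epsilon\varphi$ and $\mathbf X_t$ increases to the distance between their full laws. Applying (21) on each grid gives

$$\liminf_{n\to\infty}\mathbb E|\rho_n(X_t^n)|\ge\epsilon^{-1}\,\mathrm{TV}\big(\mathrm{Law}(\mathbf X_t+\epsilon\varphi),\mu_t\big).$$

By Corollary 3.1, the right side tends to infinity as $\epsilon\downarrow0$. $\square$
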